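# Revisiting Aligned Perturbations: A Fibonacci Law for Adaptive Zeroth-Order Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the variance of a zeroth-order gradient estimator can be reduced by letting earlier function values steer later perturbations. For gradients in the unit $\ell_1$ ball of $\mathbb R^d$, the minimum variance of a nearly unbiased $m$-point estimator is $d^{1/F_m}$ up to factors polynomial in $m$ and logarithms, where $F_m$ is the $m$-th Fibonacci number. More generally, we find the exponent for every schedule of adaptivity and every $\ell_p$ ball with $0<p\le1$. Exact unbiasedness costs at most one further evaluation. Consequently, $(1+o(1))\log_\varphi\log d$ evaluations, with $\varphi$ the golden ratio, are necessary and sufficient for polylogarithmic variance on the $\ell_1$ ball. The same exponent governs optimization. With $\ell_1$-bounded gradients and $m$ adaptive evaluations per sample, the minimax sample complexity of stochastic convex optimization over the Euclidean ball is $\tilde\Theta(\epsilon^{-2}\min\{d,\epsilon^{-2}\}^{1/F_m})$.

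## 1 Introduction

*Zeroth-order optimization* addresses the problem

$$\min_x f(x):=\mathbb E_{\xi}f(x;\xi)\tag{1}$$

using only values of the individual losses. Its basic measurement is the difference quotient

$$\frac{f(x+\mu v;\xi)-f(x;\xi)}{\mu}\ \xrightarrow{\mu\to0}\ \langle g,v\rangle,\qquad g:=\nabla f(x;\xi).\tag{2}$$

Thus $m$ evaluations of one sample give $k=m-1$ linear measurements of its gradient. The usual estimators have variance of order $(d/k)\|g\|_2^2$. The resulting rates are optimal when only the Euclidean norm of the gradient is bounded (Duchi et al., 2015).

Ma & Huang (2025) study the choice of perturbation as a variance minimization problem. They propose *directionally aligned perturbations* (DAPs), in which half of a batch estimates the gradient and the other half is steered by that estimate. They suggest that such alignment should pay off for sparse gradients in high dimension.

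Their estimator still has variance of order $d/k$, even when $g$ has a single nonzero entry. Its second half is conditionally unbiased, so it cannot cancel the error of the first half. This leaves the central question open:

> *Q1: What is the minimum variance for sparse gradients when both the steering rule and the estimator are arbitrary?*

**Contribution 1**: We determine this variance for every schedule of adaptivity (Theorem 2.2). For $\|g\|_1\le1$, the answer up to logarithms is as follows. The nonadaptive row is the baseline against which steering is measured.

| Schedule | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m=7$ | General $m$ |
|---|---|---|---|---|---|---|
| Nonadaptive | $d^{1/2}$ | $d^{1/3}$ | $d^{1/4}$ | $d^{1/5}$ | $d^{1/6}$ | $d^{1/k}$ |
| Two stages, as in DAP | $d^{1/2}$ | $d^{1/3}$ | $d^{1/5}$ | $d^{1/7}$ | $d^{1/10}$ | $d^{1/(1+\lfloor k^2/4\rfloor)}$ |
| Fully adaptive | $d^{1/2}$ | $d^{1/3}$ | $d^{1/5}$ | $d^{1/8}$ | $d^{1/13}$ | $d^{1/F_m}$ |

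Steering first changes the exponent at five evaluations. From then on, the fully adaptive exponent decays geometrically.

**Contribution 2**: The table allows a bias $\beta$ at a cost polynomial in $\log(1/\beta)$. We show that one more evaluation removes the bias entirely. A second one makes the variance bound homogeneous in $g$, like the classical bounds.

> *Q2: Does this variance determine the complexity of optimization?*

**Contribution 3**: For convex problems it does, once $d$ is replaced by $\min\{d,\epsilon^{-2}\}$ (Theorem 3.1). The lower bound covers all algorithms, including those that steer using every earlier sample. The upper bound uses an inverse-polynomial stepsize $\mu$ and needs no smoothness.

### 1.1 Paper Structure

Section 2 states the variance theorem, Section 3 gives the optimization results, and Section 4 constructs the perturbations. Appendix A reviews earlier work and the ideas we borrow. Appendices B and C contain the proofs, and Appendix D lists limitations.

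**Notation.** Fix $p\in(0,1]$ and let $d,m\ge2$. The constants $c,C>0$ depend only on $p$ and may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C(m\log d)^C$, or $C(m\log(d/\epsilon))^C$ in statements about optimization. All bounds are therefore uniform in the schedule.

## 2 The Derivation of the Minimum Variance

In this section, as in Ma & Huang (2025), bias and variance refer to the limiting measurements in Eq. (2).

**Definition 2.1** (Schedule). *A schedule is a nondecreasing map $\pi:\{1,\dots,k\}\to\{0,\dots,k-1\}$ with $\pi(t)<t$. A $\pi$-procedure observes $o_t=\langle g,v_t\rangle$ for $t\le k$, where $v_t$ is a Borel function of a random seed and $o_1,\dots,o_{\pi(t)}$. Its output is a Borel function of the seed and all the answers.*

We minimize over the outputs $\hat g$ of all $\pi$-procedures:

$$V_\pi(d,\beta):=\inf_{\hat g}\ \sup_{\|g\|_p\le1}\mathbb E\|\hat g\|_2^2\qquad\text{s.t.}\quad \sup_{\|g\|_p\le1}\|\mathbb E\hat g-g\|_\infty\le\beta.$$

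Since $\|g\|_2\le1$, this second moment and the mean squared error have the same order whenever either is large. The answer is expressed through

$$\alpha_t:=1+\frac1p\sum_{1\le s<\pi(t)}\alpha_s,\qquad H:=1+\frac1p\sum_{1\le s<k}\alpha_s.\tag{3}$$

**Theorem 2.2.** *For every schedule $\pi$:*

*(a) If $0\le\beta\le c(\log d)^{-1/p}$, then $V_\pi(d,\beta)\ge\tilde\Omega(d^{1/H})$.*

*(b) If $0<\beta\le1/2$, then $V_\pi(d,\beta)\le Cm^2\log^8(1/\beta)\,d^{1/H}$.*

*(c) With one more evaluation, made alongside the last one, there is an estimator such that for every $g\in\mathbb R^d$,*

$$\mathbb E\hat g=g,\qquad \mathbb E\|\hat g\|_2^2\le\tilde O(d^{1/H})\,\|g\|_p^2\,\big(1+\log^2\|g\|_p\big).$$

*With a further evaluation, made alongside the first one, the last factor can be omitted.*

*Proof.* Part (a) is proved in Appendix B.1. Part (b) follows from Proposition 4.2 with $n=d$. Part (c) is proved in Appendix B.4. □

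Three schedules are of particular interest.

- **Nonadaptive.** Here $\pi\equiv0$ and $H=1+(k-1)/p$.
- **Two stages.** For $p=1$ and stages of sizes $k_1,k_2$, Eq. (3) gives $H=1+k_1k_2$. The equal split used in DAP is therefore the best one.
- **Fully adaptive.** Here $\pi(t)=t-1$, so $\alpha_1=\alpha_2=1$ and $\alpha_{t+1}=\alpha_t+\alpha_{t-1}/p$. The number $H$ is the $m$-th term of this sequence. It equals $F_m$ when $p=1$. In general $H\asymp\varphi_p^{\,m}$, where $\varphi_p=(1+\sqrt{1+4/p})/2$.

**Corollary 2.3.** *Let $C_0$ be a sufficiently large constant. The least number of evaluations that permits $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|_2^2\le(\log d)^{C_0}\|g\|_p^2$ for all $g$ is $(1+o(1))\log_{\varphi_p}\log d$.*

*Proof.* For $m=\lceil\log_{\varphi_p}\log d\rceil$ we have $d^{1/H}=O(1)$, and part (c) applies. For fixed $\delta>0$ and $m\le(1-\delta)\log_{\varphi_p}\log d$, part (a) gives a second moment of at least $\exp(c(\log d)^\delta)$ once $d$ is large. □

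## 3 Convergence with Adaptive Perturbations

In each round, an algorithm receives a fresh sample $\xi$ and evaluates $f(\cdot;\xi)$ at points $x^0,\dots,x^k$ of Euclidean norm at most $2$. Every point may depend on all earlier rounds. For $t\ge1$, the point $x^t$ may also depend on the values at $x^0,\dots,x^{\pi(t)}$.

Consider integrable convex losses on $\mathbb R^d$ with $\|\nabla f(x;\xi)\|_p\le1$ wherever the gradient exists. Let $T_\pi(d,\epsilon)$ be the least number of rounds in which some algorithm, on every such problem, returns $\hat x$ with

$$\|\hat x\|_2\le1,\qquad\mathbb Ef(\hat x)-\min_{\|x\|_2\le1}f(x)\le\epsilon.$$

**Theorem 3.1.** *For every schedule $\pi$ and every $0<\epsilon\le c$,*

$$T_\pi(d,\epsilon)=\tilde\Theta\left(\frac{\min\{d,\epsilon^{-2}\}^{1/H}}{\epsilon^2}\right).$$

*Proof.* See Appendices C.1 and C.2. □

**Corollary 3.2.** *Consider Eq. (1) without constraints. Suppose that the losses are $L$-smooth, possibly non-convex, and satisfy $\|\nabla f(x;\xi)\|_p\le1$. Suppose also that $f^*:=\inf f>-\infty$. Then SGD with Algorithm 2 achieves $\min_{i\le T}\mathbb E\|\nabla f(x_i)\|_2^2\le\epsilon$ with*

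$$T=\tilde O\big(1+L(f(x_1)-f^*)\,d^{1/H}\epsilon^{-2}\big).$$

*Proof.* See Appendix C.3. □

Under this gradient bound, $d^{1/H}$ replaces the factor $d$ in Corollary 3.2(a) of Ma & Huang (2025).

## 4 Sequentially Aligned Perturbations

### 4.1 Why Fibonacci Numbers Appear

This subsection is only motivation. Let $p=1$, and suppose that $g$ has one entry of constant size. Keep a random $1/R$ fraction of the coordinates, which costs a factor $R$ in variance.

A measurement supported on a fraction $q$ of the coordinates receives noise of order $q$ from the other entries. The amplitude of the large entry is unknown, so its location has to be read from the *ratio* of two measurements. That ratio is only as precise as the older, noisier measurement.

If measurement $t$ is supported on a fraction $q_t$, measurements $t-1$ and $t$ therefore shrink the candidate set to the fraction

$$q_{t+1}=q_t\,q_{t-1},\qquad q_1=q_2=1/R.$$

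Hence $q_m=R^{-F_m}$, and the entry is located when $R=d^{1/F_m}$.

### 4.2 The Sampling Strategy

Fix $n\ge1$. Put $R=n^{1/H}$ and $B_t=\lceil R^{\alpha_t/p}\rceil$ for $t<k$. An *address* is a vector $a\in[1,2)^k$ with

$$a_1=1,\qquad a_{t+1}\in\{1+i/B_t:i=0,\dots,B_t-1\}.$$

Give each coordinate $l$ a uniform address $a^l$ and a uniform $U_l\in[0,1]$, all independent. For an address $a$ and *rates* $\rho\in[0,1]^k$, define

$$S_t(a)=\{l:a^l_s=a_s\text{ for all }s\le\pi(t)\},$$

$$v_t(a)=\sum_{l\in S_t(a),\ U_l\le\rho_t}a^l_t\,e_l,\qquad y_t(a)=\frac{\langle g,v_t(a)\rangle}{a_t}.$$

The sets $S_t(a)$ decrease with $t$. By Eq. (3),

$$B_t^p\,\mathbb P(l\in S_t(a))\le2R,\qquad\#\{\text{addresses}\}\ge n/R.\tag{4}$$

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $\|\chi^{(r)}\|_\infty\le(Cr^2)^r$ for $r\ge1$. The standard Gevrey cutoff of order two has these properties. For a scale $\tau>0$, set

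$$\omega_\tau(s)=s\big[\chi(s/\tau)-\chi(2s/\tau)\big],\qquad W(y)=\omega_\tau(y_1)\prod_{t<k}\chi\!\left(\frac{64kB_t(y_{t+1}-y_t)}{\tau}\right).$$

Then $|W|\le\tau$, and $\omega_\tau(s)=0$ unless $\tau/4<|s|<\tau$. Also, $\sum_{\ell\in\mathbb Z}\omega_{2^\ell}(s)=s$.

Write $W^\rho(a)=W(y(a))$. A prefix $(a_1,\dots,a_t)$ *passes* if the first $t$ factors of $W$, counting $\omega_\tau$, are nonzero.

**Lemma 4.1.** *Suppose $y_t(a)=b+z_t(a)/a_t$, where $|b|\le\tau/8$ and each $z_t(a)$ is an arbitrary function of $a_1,\dots,a_{t-1}$. Then at most one prefix of each length passes.*

*Proof.* There is only one prefix of length one. Suppose that a passing prefix of length $t$ has two passing extensions $s\ne s'$, and let $z$ be their common value of $z_{t+1}$. Passing implies $|z/s|\ge\tau/4-\tau/64-\tau/8>\tau/16$. Therefore

$$|z/s-z/s'|=|z/s|\,\frac{|s-s'|}{s'}>\frac{\tau}{32B_t}.$$

But $z/s$ and $z/s'$ both lie within $\tau/(64B_t)$ of $y_t-b$, a contradiction. □

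With $b=0$, the lemma shows that the following $\pi$-procedure computes $W^\rho$ at *every* address.

---
**Algorithm 1:** Aligned search at scale $\tau$ with rates $\rho$

1. For $t=1,\dots,k$, find the passing prefix of length $\pi(t)$ from the first $\pi(t)$ answers, and query the corresponding $v_t$. The empty prefix always passes.
2. If at some length no prefix passes, return $W^\rho\equiv0$.
3. Otherwise return the passing address and its value. All other addresses have value $0$.

---

Collisions between coordinates bias the search. We remove almost all of this bias by extrapolating to rate zero.

---
**Algorithm 2:** The gradient estimator with parameters $n,\beta$

1. Put $J=\lceil\log_2(6/\beta)\rceil$ and $D=C_1k^2J^2$, with $C_1$ a large constant.
2. Draw $\tau\in\{2,1,\frac12,\dots,2^{2-J}\}$ and $i\in\{1,\dots,J\}$ uniformly and independently.
3. Put $q=\tau^p/(DR)$, $\theta_i=(i/J)^2$ and $\lambda_i=\prod_{r\le J,\,r\ne i}r^2/(r^2-i^2)$.
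4. Run Algorithm 1 with all rates equal to $\theta_iq$.

**Output:** $\displaystyle\hat g_j=J^2\lambda_i\,\frac{\mathbf 1[U_j\le\theta_iq]}{\theta_iq}\,W^\rho(a^j)$ for $j\le d$.

---

**Proposition 4.2.** *Let $0<\beta\le1/2$ and $V=Ck^2\log^8(1/\beta)\,n^{1/H}$. If $\|g\|_p\le1$, then Algorithm 2 satisfies, for every $j$,*

$$|\mathbb E\hat g_j-g_j|\le\beta,\qquad\mathbb E\hat g_j^2\le V\big(|g_j|^p+1/n\big),\qquad|\hat g_j|\le V.$$

*Proof.* See Appendix B.3. □

The middle inequality is the alignment property of these perturbations: the noise concentrates where the gradient does. A uniform perturbation instead puts variance of order $\|g\|_2^2$ on every coordinate.

## 5 Conclusion

Steering perturbations toward a sparse gradient changes the exponent of the dimension, and Eq. (3) gives the exact gain for every schedule. Each measurement is limited by the precision of its predecessor, which produces the Fibonacci recursion. The same recursion determines the minimax complexity of stochastic convex optimization.

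# Appendix

## A Related Works

**Multi-point feedback.** Agarwal et al. (2010) introduced multi-point bandit feedback. Duchi et al. (2015) obtained the Euclidean rate $\sqrt{d/(mT)}$. Shamir (2017) gave the optimal two-point rate for non-smooth losses and listed more than two evaluations as a further direction. We use the randomized base point of Duchi et al. and, like them, reduce the optimization lower bound to testing signs.

**Sparse gradients.** Wang et al. (2018) and Cai et al. (2022) estimate gradients by sparse regression. Qiu & Tong (2024) use $O(s\log\log(d/s))$ adaptive queries to capture a constant fraction of an approximately $s$-sparse gradient. These guarantees need a number of queries that grows with $d$, and the estimates are biased.

**Adaptive sparse recovery.** Reading a hash value from a ratio and then shrinking the candidate set is the method of Indyk et al. (2011), who use two new measurements per step. Kunsch et al. (2024) apply it to $\ell_1$ balls. Algorithm 1 builds on this method and uses each intermediate measurement in two ratios.

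The closest lower bound is that of Price & Woodruff (2013). They hide a spike in Gaussian noise and show that $r$ stages of sizes $k_i$ reveal at most $C^r\prod_ik_i$ bits about its position. This gives $\Omega(\log\log d)$ measurements for constant success probability. Our exponent depends on polynomially small success probabilities, and a constant loss per stage would change it. We therefore bound transcript densities directly.

**Other borrowed tools.** Subsampling by magnitude goes back to Indyk & Woodruff (2005), and stable laws in sketching to Indyk (2006). Algorithm 2 uses Richardson extrapolation. Randomized telescoping is due to McLeish (2011) and Rhee & Glynn (2015). Our mirror map adds a quadratic to an entropy-like regularizer of the kind used by Ghai et al. (2020) and Shao & Albayrak (2022).

## B Derivation of the Minimum Variance

### B.1 Proof of Theorem 2.2(a)

For an integer $n\ge2$, put $N(u)=\|u\|_p^p/n$ on $\mathbb R^n$. Take the following independent variables:

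- symmetric $p$-stable vectors $z',z''$, each with characteristic function $e^{-N(u)}$;
- a uniform index $I\in\{1,\dots,n\}$;
- a scale $\lambda$ such that $1/\lambda$ is uniform on $[1,2]$.

Set $z=z'+z''$ and $X=\lambda(e_I+z)$.

**Lemma B.1.** *A $\pi$-procedure measuring $X$ identifies $I$ with probability at most $\kappa_n:=(Ck)^C\,n^{-1/H}\log n$.*

*Proof.* We may fix the seed. We may also assume $n\ge k$, since otherwise $\kappa_n\ge1$.

**Step 1: Normalization.** A direction in the span of earlier ones can be replaced by an independent one. Next, subtract from $v_t$ a nearly best approximation in that span, with error measured by $N$, and rescale. This gives

$$N(v_t)=1,\qquad N(v_t+w)\ge\tfrac12\quad\text{for all }w\in\operatorname{span}(v_1,\dots,v_{t-1}).\tag{5}$$

Using rational coefficients makes the choice measurable. No information is lost, and the schedule is preserved because $\pi$ is nondecreasing.

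For a $t\times n$ matrix $A$ of rank $t$ and a Borel function $\Psi\ge0$, define

$$\mathcal R_A\Psi(o)=\det(AA^\top)^{-1/2}\int_{\{Ax=o\}}\Psi,$$

where the integral uses surface measure. Let $A(o)$ contain the first $t$ directions used when the answers are $o\in\mathbb R^t$. The inputs that produce these answers form exactly the affine space $\{A(o)x=o\}$. Applying Fubini's theorem once for each answer gives

$$\int_{\mathbb R^n}\Psi=\int_{\mathbb R^t}\mathcal R_{A(o)}\Psi(o)\,do.\tag{6}$$

**Step 2: A pointwise density bound.** Let $\gamma$ be the continuous density of $z''$. Then $\Phi_w(x)=\mathbb E[\lambda^{-n}\gamma(x/\lambda-w)]$ is the density of $\lambda(w+z'')$. We claim that, with $M=(Ck)^C$,

$$\mathcal R_A\Phi_w(o)\le\frac{M^t}{\max\{1,|o_t|\}}\tag{7}$$

for all $w$, all $o$, and every $A$ whose $t\le k$ rows satisfy Eq. (5).

Let $\mathcal K$ be the convex hull of $\{u\in\mathbb R^t:N(A^\top u)\le1\}$. By Carathéodory's theorem and the subadditivity of $N$, we have $N(A^\top u)\le k+1$ on $\mathcal K$. If $u\in\mathcal K$ vanishes after coordinate $s$, Eq. (5) gives $|u_s|\le b:=(2k+2)^{1/p}$.

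Among parallel sections of a symmetric convex body, the central one is largest. Induction over the coordinates therefore yields $\operatorname{vol}_t\mathcal K\le(2b)^t$. The body $\mathcal K$ also contains the double cone over $\mathcal K\cap o^\perp$ with apexes $\pm e_t$. Hence, for $o_t\ne0$,

$$\frac{\operatorname{vol}_{t-1}(\mathcal K\cap o^\perp)}{\|o\|_2}\le\frac{t(2b)^t}{2|o_t|}.$$

On any $s$-dimensional subspace $E$, homogeneity gives

$$\int_Ee^{-N(A^\top u)}du\le\Gamma(1+s/p)\operatorname{vol}_s(\mathcal K\cap E).$$

The function $\mathcal R_A\gamma$ is a density of $Az''$, so Fourier inversion bounds it by $(Ck)^{Ct}$ almost everywhere. It is lower semicontinuous by Fatou's lemma, so the bound holds everywhere.

Let $Q$ have orthonormal rows spanning $o^\perp$. The same argument applied to $QA$ gives

$$\int_{\mathbb R}\mathcal R_A\gamma(so-Aw)\,ds=\frac{\mathcal R_{QA}\gamma(-QAw)}{\|o\|_2}\le\frac{(Ck)^{Ct}}{|o_t|}.$$

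For $t=1$, the integral is simply $1/|o_1|$. Since $\mathcal R_A\Phi_w(o)=\int_1^2s^t\,\mathcal R_A\gamma(so-Aw)\,ds$, these two bounds prove Eq. (7).

**Step 3: Large answers are rare on every fiber.** Given $I=i$, the density of $X$ is $f_i=\mathbb E\Phi_{e_i+z'}$. Put $\bar f=\frac1n\sum_if_i$.

Fix $v$ with $N(v)=1$, and let $r>0$. If $|\langle v,x\rangle|>3r$, then one of the vectors $e_i$, $z'$ and $x/\lambda-e_i-z'$ has inner product with $v$ exceeding $r$ in absolute value. The last two play symmetric roles in the convolution that defines $f_i$. Thus, for every $x$,

$$f_i(x)\mathbf 1[|\langle v,x\rangle|>3r]\le\mathbb E\Big[\big(\mathbf 1[|\langle v,e_i\rangle|>r]+2\cdot\mathbf 1[|\langle v,z'\rangle|>r]\big)\Phi_{e_i+z'}(x)\Big].$$

At most $nr^{-p}$ indices satisfy $|\langle v,e_i\rangle|>r$. The variable $\langle v,z'\rangle$ is standard $p$-stable, so its tail is at most $Cr^{-p}$. Consequently $\mathbb P(|\langle v,X\rangle|>3r)\le Cr^{-p}$, and Eq. (7) gives

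$$\mathcal R_A\big(\bar f\,\mathbf 1[|\langle v,\cdot\rangle|>3r]\big)(o)\le\frac{Cr^{-p}M^t}{\max\{1,|o_t|\}}.\tag{8}$$

**Step 4: The recursion.** Put $R=n^{1/H}$ and $r_t=R^{\alpha_t/p}/(6M)$. Let $\mathcal B_t=\prod_{s\le t}[-3r_s,3r_s]$. Since $\alpha_t\le H$,

$$\int_{\mathcal B_t}\frac{M^t\,do}{\max\{1,|o_t|\}}\le CM\log n\cdot R^{\frac1p\sum_{s<t}\alpha_s}.\tag{9}$$

The direction $v_t$ is constant on each fiber of the first $\pi(t)$ answers. Apply Eqs. (6), (8) and (9) to those answers. The probability that $t$ is the first index with $|o_t|>3r_t$ is then at most

$$Cr_t^{-p}\cdot M\log n\cdot R^{\alpha_t-1}\le\frac{CM^2\log n}{R}.$$

If $\pi(t)=0$, the same bound follows from the tail estimate in Step 3.

Let $\hat I(o)$ be the guess. By Eqs. (6), (7) and (9),

$$\mathbb P(\hat I=I,\ o\in\mathcal B_k)=\frac1n\int_{\mathcal B_k}\mathcal R_{A(o)}f_{\hat I(o)}(o)\,do\le\frac{CM\log n\cdot R^{H-1}}{n}=\frac{CM\log n}{R}.$$

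Adding these $k+1$ bounds proves the lemma. □

We now build a distribution on the unit $\ell_p$ ball. The coordinates of $z$ satisfy $\mathbb P(|z_j|^p>s)\le C/(ns)$. Truncating at a large constant and applying Markov's inequality gives

$$\mathbb P(1+\|z\|_p^p\le K^p)\ge\tfrac12\qquad\text{whenever }K\ge C(\log n)^{1/p}.$$

Condition $z$ on this symmetric event. Let $\zeta$ be an independent uniform sign and put $g=\zeta X/K$, so that $\|g\|_p\le1$. Call the joint law $P_0$.

For a $\pi$-procedure, let $O$ consist of its seed and answers, and set $w_i=\mathbb E_0[\zeta\mathbf 1[I=i]\mid O]$. The conditioning at most doubles the success probability in Lemma B.1. Hence

$$\mathbb E_0\sum_iw_i^2\le\mathbb E_0\max_iP_0(I=i\mid O)\le2\kappa_n.\tag{10}$$

Take $n=d$ and $K=C(\log d)^{1/p}$. We have $\mathbb E_0[\zeta g_I]=\mathbb E\lambda/K\ge1/(2K)$. If $\beta\le1/(4K)$, the Cauchy–Schwarz inequality gives

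$$\frac1{4K}\le\mathbb E_0[\zeta\hat g_I]=\mathbb E_0\sum_iw_i\hat g_i\le\sqrt{2\kappa_d\,\mathbb E_0\|\hat g\|_2^2}.$$

This proves Theorem 2.2(a). □

### B.2 Supporting Estimates for the Search

Define the norm $|u|_*=\big(|u_1|+\sum_{t<k}B_t|u_{t+1}-u_t|\big)/\tau$ on $\mathbb R^k$. The product rule gives

$$\|\partial_{u^1}\cdots\partial_{u^r}W\|_\infty\le\tau\prod_{i\le r}\big(CkJ^2|u^i|_*\big)\qquad(0\le r\le J).\tag{11}$$

Let $\mathbb E_j$ denote expectation with $U_j$ set to $0$. Given $a^j=a$, we then have

$$y(a)=g_j\mathbf 1+\sum_{l\ne j}u^l,\qquad u^l_t=g_l\,\frac{a^l_t}{a_t}\,\mathbf 1[l\in S_t(a),\ U_l\le\rho_t],$$

and the vectors $u^l$ are independent. Suppose that all rates are at most $r$. The subadditivity of $s\mapsto s^p$, the nesting of the sets $S_t(a)$, and Eq. (4) give

$$\mathbb E_j\big[|u^l|_*^p\,\big|\,a^j\big]\le8kRr\,|g_l|^p\tau^{-p}.\tag{12}$$

**Lemma B.2.** *Let $g\in\mathbb R^d$, $G=\|g\|_p$ and $Q_j=G^{2-p}|g_j|^p+G^2/n$. If $\tau\ge4G$, then $W^\rho\equiv0$ and $\omega_\tau(g_j)=0$. Otherwise, if all rates are at most $r$,*

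$$\mathbb E_j\big(W^\rho(a^j)-\omega_\tau(g_j)\big)^2\le Ck^2Rr\min\{Q_j,G\tau\}.$$

*Proof.* The first claim holds because $|y_1|$ and $|g_j|$ are at most $\|g\|_1\le G$. Now let $\tau<4G$.

We have $W(g_j\mathbf 1)=\omega_\tau(g_j)$. By Eq. (11) with $J=1$,

$$|W(y+u)-W(y)|^2\le\tau^2\min\{2,Ck|u|_*\}^2\le Ck\tau^2|u|_*^p.$$

By Eq. (12), the expectation in the lemma is at most $Ck^2Rr\,G^p\tau^{2-p}$. We always have $G^p\tau^{2-p}\le CG\tau$. If $|g_j|>\tau/8$, we also have $G^p\tau^{2-p}\le CG^{2-p}|g_j|^p$, which settles this case.

Suppose $|g_j|\le\tau/8$, so that $\omega_\tau(g_j)=0$. Fix the variables of all other coordinates. By Lemma 4.1 with $b=g_j$, at most one value of $a^j$ makes $W^\rho(a^j)$ nonzero. That value has probability at most $R/n$.

Moreover, no such value exists unless $|\sum_{l\ne j}g_l\mathbf 1[U_l\le\rho_1]|\ge\tau/8$. By Markov's inequality for the $p$-th power, this event has probability at most $8rG^p\tau^{-p}$. The expectation is therefore at most $8Rr\,G^p\tau^{2-p}/n\le CRr\,G^2/n$. □

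### B.3 Proof of Proposition 4.2

**Bias.** Fix $\tau$ and $j$. Let $h(\theta)=\mathbb E_jW^\rho(a^j)$ when all rates equal $\theta q$. Write $\Delta_uW=W(\cdot+u)-W$, and let $u^l$ be the vectors of Appendix B.2 with all rates equal to $1$. Averaging over the $U_l$ gives

$$h(\theta)=\mathbb E\Big[\prod_{l\ne j}(1+\theta q\Delta_{u^l})W\Big](g_j\mathbf 1),\qquad h(0)=\omega_\tau(g_j).$$

For $\theta\in[0,1]$, the operators $1+\theta q\Delta_u$ commute and do not increase the supremum norm. Each difference can be bounded either by twice the supremum norm or by a derivative. Hence Eq. (11) gives

$$\|\Delta_{u^1}\cdots\Delta_{u^J}W\|_\infty\le\tau\prod_i\min\{2,CkJ^2|u^i|_*\}\le\tau\prod_i\big(CkJ^2|u^i|_*^p\big).$$

The derivative $h^{(J)}$ is a sum over ordered $J$-tuples of distinct coordinates. Conditional independence and Eq. (12) yield

$$\sup_{[0,1]}|h^{(J)}|\le\tau\big(Ck^2J^2Rq\,\tau^{-p}\big)^J\le\tau2^{-J},$$

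provided $C_1$ is large.

The $\lambda_i$ are the Lagrange weights for evaluation at $0$ from the nodes $\theta_i$. The interpolation remainder formula therefore gives $|\sum_i\lambda_ih(\theta_i)-\omega_\tau(g_j)|\le\tau2^{-J}$.

The mean $\mathbb E\hat g_j$ is the sum of $\sum_i\lambda_ih(\theta_i)$ over the $J$ scales. These scales add up to less than $4$, and $|g_j-\sum_\tau\omega_\tau(g_j)|\le2^{1-J}$. The bias is thus at most $6\cdot2^{-J}\le\beta$.

**Size.** Evaluating the product that defines $\lambda_i$ gives

$$|\lambda_i|=\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le2.$$

Since $\theta_i\ge J^{-2}$, we get $|\hat g_j|\le2J^4DR\,\tau^{1-p}\le V$.

Finally, $\omega_\tau(g_j)^2\le4\tau^{2-p}|g_j|^p$. Given $\tau$ and $i$, Lemma B.2 shows that

$$\mathbb E\hat g_j^2\le8J^4\Big(\frac{\omega_\tau(g_j)^2}{\theta_iq}+Ck^2RQ_j\Big)\le Ck^2J^8R\,\big(|g_j|^p+1/n\big).\qquad\square$$

### B.4 Proof of Theorem 2.2(c)

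We lower the rates *one measurement at a time*. Two consecutive searches can then be compared using a single extra evaluation.

Take $n=d$ and fix $\tau$. Start from $\rho^0=(1,\dots,1)$ and halve the entries one by one in cyclic order, for $N=k\lceil\log_2d\rceil$ steps. Call the resulting rates $\rho^1,\dots,\rho^N$, and write $W^i=W^{\rho^i}$. Let $r_i$ be the smallest entry of $\rho^i$. All entries of $\rho^{i-1}$ and $\rho^i$ lie in $[r_i,2r_i]$, and those of $\rho^N$ are at most $1/d$. Define

$$Y^0_j=W^0(a^j),\qquad Y^i_j=\frac{\mathbf 1[U_j\le r_i]}{r_i}\big(W^i(a^j)-W^{i-1}(a^j)\big)\quad(1\le i\le N).$$

For a final term, draw a uniform coordinate $I$, set $U_I=0$, and put

$$Y^{N+1}_j=d\,\mathbf 1[I=j]\big(\omega_\tau(g_j)-W^N(a^j)\big).$$

The means telescope to $\sum_i\mathbb EY^i_j=\omega_\tau(g_j)$. By Lemma B.2 and the bound $\omega_\tau(g_j)^2\le\min\{Q_j,G\tau\}$, every term satisfies

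$$\mathbb E(Y^i_j)^2\le Ck^2R\min\{Q_j,G\tau\}\,\mathbf 1[\tau<4G].$$

For $1\le i\le N$, split $Y^i$ into two pieces, according to whether $W^i(a^j)$ is nonzero. The first piece is supported on the address found by Algorithm 1 with rates $\rho^i$. The second is supported on the address found with rates $\rho^{i-1}$.

At a given address, $W^i$ and $W^{i-1}$ share all but one measurement. Each piece can therefore be computed with $k+1$ measurements, and the extra direction depends on at most the first $\pi(k)$ answers. The term $Y^0$ needs $k$ measurements. The term $Y^{N+1}$ needs the $k+1$ nonadaptive directions $v_t(a^I)$ and $e_I$.

Now draw $\tau=2^\ell$, $\ell\in\mathbb Z$, with probability proportional to $(1+\ell^2)^{-1}$. Draw one of the $2N+2$ pieces uniformly, compute it, and divide by the probability of these two choices. If $g=0$, the result $\hat g$ is zero. Otherwise,

$$\mathbb E\hat g_j^2\le CN^2k^2R\sum_{2^\ell<4G}(1+\ell^2)\min\{Q_j,G2^\ell\}\le\tilde O(R)\,(1+\log^2G)\,Q_j.$$

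The last step uses $Q_j\ge G^2/d$: there are $O(\log d)$ terms with $2^\ell\ge G/d$, and $G2^\ell$ decays geometrically in the others. In particular $\hat g$ is integrable, and $\mathbb E\hat g_j=\sum_\ell\omega_{2^\ell}(g_j)=g_j$. Since $\sum_jQ_j=2G^2$, the first claim follows.

For the second claim, also measure $s=|\langle w,g\rangle|$ with $w\sim\mathcal N(0,I_d)$. Return $0$ if $s=0$. Otherwise divide all answers by $s$, which runs the estimator on $g/s$, and multiply the output by $s$. The result is unbiased given $w$. Because $1\le G/\|g\|_2\le d^{1/p}$, we have $\mathbb E\log^2(G/s)\le C\log^2d$. □

## C Convergence Analysis

### C.1 Proof of the Upper Bound in Theorem 3.1

Use Algorithm 2 with $n=\min\{d,\epsilon^{-2}\}$ and $\beta=\epsilon^2$. It suffices to reach error $O(\epsilon)$.

**Finite differences.** At an iterate $x$, take the base point $x+u$, where $u$ is uniform on $[-\delta,\delta]^d$ and $\delta=\epsilon/(2\sqrt d)$. The gradient $g=\nabla f(x+u;\xi)$ exists almost surely. Its mean is $\nabla f_\delta(x)$, where $f_\delta=\mathbb Ef(\cdot+u)$. The losses are $1$-Lipschitz in $\ell_\infty$, so $|f_\delta-f|\le\epsilon$.

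For a fixed direction with $\|v\|_\infty\le2$, convexity gives

$$0\le\frac{f(x+u+\mu v;\xi)-f(x+u;\xi)}{\mu}-\langle g,v\rangle\le\langle\nabla f(x+u+\mu v;\xi)-g,v\rangle.$$

The laws of $u$ and $u+\mu v$ are within total variation $d\mu/\delta$. Hence the right side has mean at most $4d\mu/\delta$.

Lemma 4.1 allows arbitrary answers, so the formula for $\hat g_j$ remains valid with difference quotients. It depends only on the answers in the directions $v_t(a^j)$, and these directions are independent of $u$. It is bounded by $V$ and is $(md/\epsilon)^C$-Lipschitz in those answers. For $\mu=(\epsilon/(md))^{C'}$ with $C'$ large, we obtain

$$\|\mathbb E\hat g-\nabla f_\delta(x)\|_\infty\le2\beta,\qquad\mathbb E\hat g_j^2\le2V\big(\mathbb E|g_j|^p+1/n\big),\qquad\|\hat g\|_\infty\le V.\tag{13}$$

**The update.** Let $\mathcal X=\{x:\|x\|_2\le1,\ \|x\|_1\le1/\epsilon\}$. Take a minimizer over the unit ball and set its entries of magnitude below $\epsilon$ to zero. This gives an $\epsilon$-optimal point $x^\circ\in\mathcal X$.

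Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(s)=1+\frac{\epsilon}{|s|+1/d}.$$

Then $\sum_j\psi(x_j)\le\frac12+\log(1+d)$ on $\mathcal X$. Let $\mathcal D$ be the Bregman divergence of this sum. Starting from $x_1=0$, with $\eta=\epsilon/(2V)$, set

$$x_{i+1}=\arg\min_{x\in\mathcal X}\ \eta\langle\hat g_i,x\rangle+\mathcal D(x,x_i).$$

We need the following scalar inequality for $|b|\le\epsilon/2$:

$$\sup_y\Big\{b(s-y)-\big[\psi(y)-\psi(s)-\psi'(s)(y-s)\big]\Big\}\le\frac{b^2}{\psi''(s)}.$$

On the interval $|y-s|\le|s|+1/d$ we have $\psi''(y)\ge\psi''(s)/2$. At its endpoints, therefore, $|\psi'(y)-\psi'(s)|\ge\epsilon/2$, so the concave expression is maximized on this interval. There the bracket is at least $\psi''(s)(y-s)^2/4$, which proves the inequality.

The three-point inequality for mirror descent now gives

$$\eta\langle\hat g_i,x_i-x^\circ\rangle\le\mathcal D(x^\circ,x_i)-\mathcal D(x^\circ,x_{i+1})+\eta^2\sum_j\frac{\hat g_{i,j}^2}{\psi''(x_{i,j})}.$$

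We have $\psi''\ge1$, and $\sum_j1/\psi''(x_j)\le\min\{d,2\epsilon^{-2}\}\le2n$ on $\mathcal X$. By Eq. (13), the last sum has conditional mean at most $6V$. The bias contributes at most $2\beta\|x_i-x^\circ\|_1\le4\epsilon$ per round. The average iterate $\bar x$ thus satisfies

$$\mathbb Ef_\delta(\bar x)-f_\delta(x^\circ)\le\frac{1+\log(1+d)}{\eta T}+7\epsilon.$$

Taking $T=O(V\epsilon^{-2}\log d)$ completes the proof. □

### C.2 Proof of the Lower Bound in Theorem 3.1

**The instances.** Put

$$K=C\log^{1/p}(1/\epsilon),\qquad n=\min\{d,\lfloor(60K\epsilon)^{-2}\rfloor\},\qquad\nu=\frac{20\epsilon K\sqrt n}{\ln2}\le\frac12.$$

For small $\epsilon$ we have $n\ge2$. Place the law $P_0$ of Appendix B.1 on the first $n$ coordinates. For $\sigma\in\{\pm1\}^n$, let $P_\sigma$ have density $1+\nu\zeta\sigma_I$ with respect to $P_0$. Since $\mathbb E\lambda=\ln2$,

$$\mathbb E_\sigma g=20\epsilon\,\sigma/\sqrt n.$$

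Take $f(x;\xi)=\langle g,x\rangle+b$, where $b\sim\mathcal N(0,S^2)$ is drawn independently for each sample.

Since $|\langle g,x^0\rangle|\le2$, replacing the first value of a round by an independent $\mathcal N(0,S^2)$ variable costs $O(1/S)$ in total variation. The other values are obtained by adding $\langle g,x^t-x^0\rangle$ to the first. For large $S$, an algorithm with error $\epsilon$ therefore yields one with error at most $2\epsilon$ that runs a $\pi$-procedure on each sampled $g$.

**Information.** Let $\mathbb P_\sigma$ be the law of its seed and all its observations. Let $\sigma^i$ be $\sigma$ with entry $i$ flipped.

Fix the seed and the earlier rounds. The next round has likelihood ratio $1+\nu\sum_i\sigma_iw_i\ge\frac12$ with respect to $P_0$. Its $\chi^2$ divergence between $\sigma$ and $\sigma^i$ is thus at most $8\nu^2\mathbb E_0w_i^2$, and so is its KL divergence. Eq. (10) holds for every history, so the chain rule gives

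$$\frac1n\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac{16T\nu^2\kappa_n}{n}\le CT\epsilon^2K^2\kappa_n.$$

**Testing.** Suppose that the right side is at most $1/2$. By Pinsker's inequality, the average total variation distance between neighbors is at most $1/2$. For uniform $\sigma$, the expected number of indices $i\le n$ with $\hat x_i\sigma_i\ge0$ is then at least $n/4$. The optimality gap equals

$$20\epsilon\Big(1+\frac{\langle\hat x,\sigma\rangle}{\sqrt n}\Big)\ge10\epsilon\Big\|\hat x+\frac{\sigma}{\sqrt n}\Big\|_2^2\ge\frac{10\epsilon}{n}\,\#\{i\le n:\hat x_i\sigma_i\ge0\}.$$

Its mean is at least $2.5\epsilon$, a contradiction. Therefore

$$T\ge\frac{c}{\epsilon^2K^2\kappa_n}=\tilde\Omega\big(\epsilon^{-2}\min\{d,\epsilon^{-2}\}^{1/H}\big).\qquad\square$$

### C.3 Proof of Corollary 3.2

We may assume $\epsilon\le1$. Take $n=d$ and $\beta=\epsilon/8$. Each difference quotient has error at most $2Ld\mu$. For small $\mu$, the Lipschitz argument of Appendix C.1 gives Eq. (13) with $f$ in place of $f_\delta$.

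Since $\|\nabla f\|_1\le1$, the update $x_{i+1}=x_i-\eta\hat g_i$ satisfies

$$\mathbb Ef(x_{i+1})\le\mathbb Ef(x_i)-\eta\,\mathbb E\|\nabla f(x_i)\|_2^2+2\eta\beta+2LV\eta^2.$$

Choose $\eta=\epsilon/(8LV)$ and sum over $i$. The average expected squared gradient norm is at most $\epsilon$ once $T\ge16LV(f(x_1)-f^*)/\epsilon^2$. □

## D Limitations

For *exactly* unbiased estimators on the $\ell_1$ ball with $m\ge3$ adaptive evaluations, we place the exponent between $1/F_m$ and $1/F_{m-1}$ but do not determine it. Corollary 3.2 is an upper bound only. The estimators require precise repeated evaluations of the same sample, so they do not cover independent evaluation noise. Finally, the logarithmic factors are large, and we make no claim about empirical performance.
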